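# TEAM MATCHMAKING AND LOCALLY DECODABLE CODES. THE PRICE OF EXPLORATION UNDER LST

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online matchmaking between teams of a fixed size $m$. In each round, $N$ players are split into games, and each game costs the absolute difference between the summed skills of its two teams. Only the winners are observed, through a known smooth link. Skills are given by an unknown member of a finite class $\mathcal F$. We show that the minimax regret over $K$ games is governed by locally decodable codes.

A computationally inefficient algorithm has regret $\tilde O(\sqrt{\Lambda K\log|\mathcal F|}+N\log|\mathcal F|)$, even for adaptive features. Here $\Lambda$ is the largest dimension of a certain kind of $2m$-query real code of length at most $2N$. Conversely, every such code with polynomially bounded entries yields a regret lower bound, for somewhat larger teams and polynomially larger populations and horizons.

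The factor multiplying $\sqrt{K\log|\mathcal F|}$ is therefore polylogarithmic for duels and $\tilde O(N^{(m-1)/2m})$ in general. In the worst case over classes and polynomial horizons, it is super-polylogarithmic for every $m\ge2$, but it is $N^{o(1)}$ unless constant-query locally decodable codes of polynomial length exist.

## 1 INTRODUCTION

**Background and Motivation:** A gaming platform must learn the skills of its players from the same games that it wants to keep balanced. El Ferchichi, Lerasle and Perchet (2026) formalized this conflict under linear stochastic transitivity (LST). For duels, with skills linear in $d$ features and at most $N$ players per round, they obtained regret $\tilde O(\sqrt{dK}+dN)$ over $K$ games and a lower bound of $\Omega(\sqrt{dK})$. Exploration is thus essentially free: the leading term is the error of estimating $d$ parameters, however many matchings there are. They also raised the question of which combinatorial problems share this behaviour.

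The systems that motivate their model differ from it in three ways. Games are often played between teams, whose strength TrueSkill models as a sum of skills (Herbrich et al., 2006). Skill models need not be linear. Features such as a player's track record depend on earlier outcomes.

We show that the last two differences cost only logarithmic factors in duels, while teams change the problem. In a duel, imposing one pair raises the optimal cost by at most a multiple of the cost of that pair, so any doubtful comparison can be tested cheaply. With teams, the skills can make almost every game unbalanced. The few balanced games may then form the query pattern of an error-correcting code, in which each affordable matching tests only one of many hypotheses. We prove that, up to logarithms, such codes are the only obstacle to free exploration.

**Organization of the paper:** Section 2 gives the model and the results, and Section 3 discusses earlier work. Section 4 presents the algorithm and Section 5 the lower bounds. Complete proofs are in the appendix.

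## 2 PROBLEM SETTING AND NOTATIONS

**Notations:** The team size $m$ is fixed and $2m$ divides $N$. A *game* $e=(e^+,e^-)$ is a pair of disjoint $m$-subsets of $[N]$. A *packing* is a set of games with no common player, and a *matching* is a packing that uses every player. For $u\in\mathbb R^N$ and a packing $S$, write
$$u(e)=\sum_{v\in e^+}u_v-\sum_{v\in e^-}u_v,\qquad \|u\|_S^2=\sum_{e\in S}u(e)^2 .$$
Constants, including those in $\lesssim$, depend only on $m$ and on the number $\kappa$ below. The notation $\tilde O$ hides powers of $L=\log(2NT)$.

**Model:** The learner knows a finite class $\mathcal F$ of functions from a feature space to $[0,1]$, and a number $D\ge\max(1,\log|\mathcal F|)$. In round $t\le T$ it sees features $x_{t,1},\dots,x_{t,N}$, which may depend on the whole past. Put $\mu_t^f=(f(x_{t,v}))_{v\le N}$. The true skills are $\mu_t^*=\mu_t^{f^*}$ for an unknown $f^*\in\mathcal F$.

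The learner picks any matching $M_t$. Independently for each $e\in M_t$, team $e^+$ wins with probability $F(\mu_t^*(e))$. The link $F$ is known and satisfies $F(-x)=1-F(x)$. Throughout, we assume that for some $\kappa>0$,
$$\kappa\le F\le1-\kappa\quad\text{and}\quad\kappa\le F'\le1/\kappa\qquad\text{on }[-m,m].$$
This covers the Bradley–Terry–Luce and Thurstone links.

**Matching Cost:** Under skills $u$, a matching costs $C_u(M)=\sum_{e\in M}|u(e)|$. We write $\mathrm{OPT}(u)$ for the minimum cost and fix a minimizer $M(u)$.

**Problem Statement and Objective:** The number of games is $K=NT/(2m)$, and the regret is
$$R_T=\sum_{t=1}^T\big(C_{\mu_t^*}(M_t)-\mathrm{OPT}(\mu_t^*)\big).$$
Let $\mathcal R_m(N,T,D)$ be the supremum, over classes with $\log|\mathcal F|\le D$, of the minimax expected regret. The *price of exploration* is the ratio $\mathcal R_m(N,T,D)/(\sqrt{KD}+ND)$.

**Main Results:** Section 4.1 defines *additive codes*, a real-valued kind of locally decodable code (LDC).

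- The price is $\tilde O(\sqrt\Lambda)$, where $\Lambda$ is the largest dimension of such a code of length at most $2N$ (Theorem 4.4). It is therefore polylogarithmic for duels and $\tilde O(N^{(m-1)/2m})$ for teams.
- A code of dimension $k$ forces a price of $\Omega(\sqrt{k/\log k})$, after a polynomial increase in the population and a constant-factor increase in the team size, at long enough horizons (Theorem 5.1).
- For every $m\ge2$, the price is at least $\exp\big(\Omega((\log\log N)^2/\log\log\log N)\big)$ at a polynomial horizon (Theorem 5.2). So free exploration already fails in two-versus-two games.
- At polynomial horizons, the price is $N^{o(1)}$ for all fixed team sizes if and only if additive codes with polynomially bounded entries need superpolynomial length (Corollary 5.3).

## 3 RELATED WORKS

**Matchmaking and Teams:** The closest work is El Ferchichi et al. (2026), whose cost and feedback are ours for $m=1$. Their optimal rate uses the layering technique of Auer (2002), which needs features that do not react to outcomes. Their unlayered algorithm has leading term $d\sqrt K$. Adaptive features are a recognized difficulty in linear bandits (Foster and Rakhlin, 2020; Jin, 2026). Cohen et al. (2021) and Eichhorn et al. (2022) study learning with teams, but aim at strong teams rather than balanced games.

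**Contextual Combinatorial Bandits:** Takemura et al. (2021) obtain $\tilde O(d\sqrt K+dN)$ for linear rewards. For general classes, Qin and Zhang (2026) obtain $\tilde O(\sqrt{sAT\log|\mathcal F|})$ when $s$ of $A$ arms are played and their rewards are observed. With games as arms, this expression has order $N^m\sqrt{KD}$.

Our algorithm modifies the Feel-Good Thompson Sampling of Zhang (2022) and reuses its potential argument. Trading regret for information round by round follows Russo and Van Roy (2016) and Foster et al. (2021). The damping step and the bound in terms of codes are new.

**Locally Decodable Codes:** A $q$-query LDC encodes $k$ bits into $n$ bits so that each message bit can be recovered with constant advantage from $q$ queries, despite a constant fraction of errors (Katz and Trevisan, 2000). Whether a constant $q$ allows $n=\mathrm{poly}(k)$ is a long-standing open problem. Briët, Dvir and Gopi (2017) build LDCs by sampling from a distribution, and our Lemma 4.3 is in that spirit.

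Our explicit instance uses the set systems of Frankl and Wilson (1981) and Alon (1998), in the manner of matching vector codes (Yekhanin, 2008; Efremenko, 2012). Shorter binary LDCs were recently announced (arXiv:2612.15483), and we do not know whether they have additive versions. We know of no earlier link between LDCs and matchmaking regret.

## 4 DAMPED OPTIMISTIC SAMPLING (DOS)

### 4.1 Link between Matchmaking and Codes

**Definition 4.1.** An *additive code* of order $m$, length $n$, dimension $k$ and amplitude $B\ge1$ consists of vectors $w_1,\dots,w_k\in[-B,B]^n$ and packings $S_1,\dots,S_k$ of $m$-versus-$m$ games on $[n]$. Each packing has at least $n/(128m^2)$ games, and for all $i$ and all $e\in S_i$,
$$1\le|w_i(e)|\le5,\qquad\sum_{j\ne i}w_j(e)^2\le1 .$$
Let $\Lambda_m(n,B)$ be the largest dimension of such a code of length at most $n$.

If signs $b_1,\dots,b_k$ are encoded as $\sum_jb_jw_j$, every game of $S_i$ gives a noisy reading of $b_i$ from $2m$ positions. A game lies in at most two of the packings, so $1\le\Lambda_m(n,B)\le2n^{2m}$ for $n\ge2m$. Much better bounds follow from coding theory.

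**Proposition 4.2.** *An additive code of order $m$, length $n$ and dimension $k$ yields a binary $2m$-query LDC of length $O(n)$ and message length $\Omega(k)$, with constant error tolerance and advantage. Hence, uniformly in $B$,*
$$\Lambda_1(n,B)\lesssim\log n,\qquad\Lambda_m(n,B)\le n^{1-1/m}\,\mathrm{polylog}(n).$$

The next lemma is the main tool. Suppose that each of a family of wrong models is visibly wrong on some packing. Then a random wrong model must also be visible on the packing of another one, since otherwise the family would contain a large code.

**Lemma 4.3.** *There is $\gamma_0=\gamma_0(m)$ with the following property. Let $(S,\delta)$ be a finitely supported random pair, where $S$ is a packing of exactly $s\ge1$ games on $[N]$, $\delta\in[-B,B]^N$ with $B\ge1$, and $1\le|\delta(e)|\le2$ for all $e\in S$. If $(S',\delta')$ is an independent copy, then*
$$\mathbb E\min\big(s,\|\delta'\|_S^2\big)\gtrsim\frac{s^2}{N\,\Lambda_m(2N,N^{\gamma_0}B)} .$$

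### 4.2 The Algorithm

**Algorithm 1 (DOS).** The input is $\lambda\in(0,1]$. Let $\rho_1$ be uniform on $\mathcal F$. In round $t$:

1. Compute the mean skills $\nu=\sum_f\rho_t(f)\mu_t^f$.
2. Draw $f\sim\rho_t$ and let $M_f=M(\mu_t^f)$.
3. With probability $\alpha_f=1/(1+C_\nu(M_f))$, play $M_f$. Otherwise play $M(\nu)$.
4. Let $\mathcal L_t(g)$ be the likelihood of the observed outcomes under $g$, and set
$$\rho_{t+1}(g)\propto\rho_t(g)\sqrt{\mathcal L_t(g)}\,e^{-\lambda\,\mathrm{OPT}(\mu_t^g)} .$$

**Main Idea Behind DOS:** The optimal cost never exceeds $1$ (Lemma A.1), whereas a wrong matching can cost order $N$. So the gain from testing a model is bounded, and step 3 bounds the predicted expense of the test as well. Step 4 favours models under which good matchings exist.

### 4.3 Theoretical Analysis

**Theorem 4.4.** *There are constants $\gamma,c>0$ such that the following holds for any $\Lambda\ge\Lambda_m(2N,(NT)^\gamma)$. With $\lambda=\min\{c/N,\sqrt{D/(L^5\Lambda NT)}\}$, DOS satisfies*
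$$\mathbb E[R_T]\lesssim L^{5/2}\sqrt{\Lambda KD}+ND .$$

**Ideas of Proof:** The models in $\mathcal F$ are grouped by the size of their errors and by the number of games on which these errors occur. In each group, Lemma 4.3 shows that DOS gains information in proportion to the square of the regret caused by the group. The total information is controlled by $D$. The proof is in Appendix B.

**Discussion of the Result:** By Proposition 4.2, the regret is
$$O\big(L^3\sqrt{KD}+ND\big)\ \text{ for }m=1,\qquad\tilde O\big(N^{(m-1)/2m}\sqrt{KD}+ND\big)\ \text{ for every }m.$$

An infinite class can be replaced by a sup-norm net of radius $\varepsilon=(NT)^{-2}$. Moving $f^*$ to the nearest net point changes the law of the whole interaction by $O(NT\varepsilon)$ in total variation, and the regret of each trajectory by $O(NT\varepsilon)$. Since $R_T\le NT$, the expected regret changes by $O(1)$.

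Bounded linear skills have $D=O(dL)$. For duels, the rate $\tilde O(\sqrt{dK}+dN)$ of El Ferchichi et al. (2026) therefore survives adaptive features. The guarantee is statistical only, because DOS enumerates $\mathcal F$ and computes optimal matchings exactly.

## 5 LOWER BOUNDS

### 5.1 High-level Intuitions

The learner may form any teams, so a code cannot be imposed as a constraint. We impose it through the skills. Each player gets an integer vector, called a label, and a base skill that is a generic linear function of the label. Games whose labels do not balance are then too expensive to play often. The labels are designed so that the balanced games are essentially the queries of a code, and the unknown model adds a small multiple of one codeword.

### 5.2 Theoretical Analysis

**Theorem 5.1.** *There is $\gamma=\gamma(m)$ with the following property. Suppose that an additive code of order $m_0<3m/4$, length $n$, dimension $k\ge64$ and amplitude $B$ exists. Then for all $N\ge4m(kn)^2$, $D\ge\log k$ and $T\ge D(NB)^\gamma$,*
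$$\mathcal R_m(N,T,D)\gtrsim\sqrt{\frac{k}{\log k}\,KD}.$$

**Theorem 5.2.** *For every $m\ge2$ there are $c,\gamma>0$ such that, for all large $N$, all $D\ge\log N$ and all $T\ge DN^\gamma$,*
$$\mathcal R_m(N,T,D)\ge\exp\Big(c\,\frac{(\log\log N)^2}{\log\log\log N}\Big)\sqrt{KD}.$$

Both theorems hold with features fixed in advance. They are proved in Appendix C.

**Corollary 5.3.** *The following statements are equivalent.*

1. *For all fixed $m$ and $\gamma$, the price of exploration is at most $N^{o(1)}$, uniformly over $D$ and $T\le N^\gamma$.*
2. *For all fixed $m$ and $\gamma$, $\Lambda_m(n,n^\gamma)=n^{o(1)}$.*

*If they fail, constant-query binary LDCs of polynomial length exist for infinitely many message lengths.*

*Proof.* Theorem 4.4 shows that 2 implies 1. If 2 fails for some order $m_0$, there are $\varepsilon>0$ and infinitely many $n$ with a code of length at most $n$, amplitude $n^\gamma$ and dimension $k\in[n^\varepsilon,2n^{2m_0}]$. Apply Theorem 5.1 with $m=2m_0$, $N=4m(kn)^2$, $D=\log k$ and $T$ a large fixed power of $N$. Then $ND\le\sqrt{KD}$, and the price is at least a fixed positive power of $N$. The last claim is Proposition 4.2. ∎

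**Discussion:** We do not determine $\Lambda_m$ for $m\ge2$, so a gap remains between Theorem 5.2 and the upper bound $\tilde O(N^{(m-1)/2m})$. Corollary 5.3 shows that deciding whether the price is polynomial is exactly a question about codes. The hard classes are built for the purpose, and we make no such claim for low-dimensional linear skills.

## 6 CONCLUSION

In duels, matchmaking costs no more than estimation, up to logarithms, for any finite skill class and adaptive features. For every larger team size this fails in the worst case, and additive codes bound the loss from both sides. It remains open to find the growth of $\Lambda_m$ and to attain these rates efficiently.

## References

- N. Alon. The Shannon capacity of a union. *Combinatorica*, 1998.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017. arXiv:1609.06355.
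- L. Cohen, U. Schmidt-Kraepelin, Y. Mansour. Dueling bandits with team comparisons. arXiv:2107.02738, 2021.
- K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.
- M. Eichhorn, S. Banerjee, D. Kempe. Online team formation under different synergies. arXiv:2210.05795, 2022.
- H. El Ferchichi, M. Lerasle, V. Perchet. Contextual ranking and matching. Optimal regret under LST. *AISTATS*, 2026.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- P. Frankl, R. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.
- R. Herbrich, T. Minka, T. Graepel. TrueSkill: a Bayesian skill rating system. *NeurIPS*, 2006.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
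- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
- I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
- H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
- Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.
- D. Woodruff. New lower bounds for general locally decodable codes. *ECCC*, 2007.
- S. Yekhanin. Towards 3-query locally decodable codes of subexponential length. *JACM*, 2008.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

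# Supplementary Materials

## A Technical Lemmas

**Lemma A.1.** *Let $u,u'\in[0,1]^N$. Then $\mathrm{OPT}(u)\le1$. Moreover, if $P,P'$ are the laws of the outcomes of a matching $M$ under $u,u'$, then*
$$\mathrm{KL}(P\|P')\lesssim\|u-u'\|_M^2,\qquad1-\sum_y\sqrt{P(y)P'(y)}\gtrsim\min(1,\|u-u'\|_M^2).$$

*Proof.* Sort the players and pair consecutive ones. Form each game from $m$ pairs, splitting each pair between the two teams. The cost is at most the sum of the gaps within pairs, which is at most $1$.

Bernoulli laws with means $p,p'$ have divergence at most $(p-p')^2/(p'(1-p'))$ and Hellinger affinity at most $1-(p-p')^2/2$. Divergences add over games and affinities multiply. The assumptions on $F$ finish the proof. ∎

### A.1 Proof of Proposition 4.2

We use two published results.

- *(Briët et al., 2017, Lemma 1.11.)* Suppose a code from $k$ bits to $n'$ bits has decoders that read $q$ positions non-adaptively, read each given position with probability at most $c/n'$, and succeed with probability at least $1/2+\eta$ on average over the message and the index. Then there is a $q$-query LDC of length $n'$ and message length $\Omega(\eta^2k/\log(1/\eta))$, with error tolerance $\Omega(\eta/c)$ and advantage $\Omega(\eta)$.
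- *(Kerenidis and de Wolf, 2004; Woodruff, 2007.)* With constant tolerance and advantage, a $2m$-query LDC of length $n'$ has message length $O(\log n')$ if $m=1$, and at most $(n')^{1-1/m}\mathrm{polylog}(n')$ in general.

For uniform $b\in\{\pm1\}^k$, put $\theta=\frac12\sum_jb_jw_j$. For $e\in S_i$,
$$\mathbb E[b_i\sin\theta(e)]=\sin\frac{w_i(e)}2\prod_{j\ne i}\cos\frac{w_j(e)}2 .$$
This has the sign of $w_i(e)$, and its absolute value is at least $\frac78\sin\frac12>0.4$.

By the addition formulas, $\sin\theta(e)$ is a signed sum of $2^{2m-1}$ products. Each product has one factor $\cos\theta_v$ or $\sin\theta_v$ for each position $v$ of $e$. The codeword stores each of these $2n$ numbers as $Q$ signs whose mean is within $1/Q$ of it.

The decoder for $i$ picks uniformly a game $e\in S_i$, one of the products, and one stored sign for each factor. It outputs the signed product times the sign of $w_i(e)$. Its correlation with $b_i$ is at least $0.4\cdot2^{1-2m}-2m/Q$, which is a positive constant for a large constant $Q$. It reads each position with probability at most $1/|S_i|\lesssim1/n$. The two cited results now apply. ∎

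### A.2 Proof of Lemma 4.3

Let $\Lambda=\Lambda_m(2N,N^{\gamma_0}B)$ and set
$$\Delta=8(\Lambda+1),\qquad h=\frac{\Delta N}{2m},\qquad k=\lceil2h/s\rceil .$$
Since $h\ge s$, we have $k\le3h/s\lesssim\Lambda N/s$. Since $\Lambda\le2(2N)^{2m}$, we can fix $\gamma_0$ so that $2k\le N^{\gamma_0}$.

Draw independent copies $(S_i,\delta_i)$, $i\le k$. An *item* is a pair $(i,e)$ with $e\in S_i$. It is *quiet* if $\sum_{j\ne i}\delta_j(e)^2\le1/16$.

**Claim.** Every sample has fewer than $h$ quiet items.

Suppose not, and keep exactly $h$ quiet items. Split each position into clones, with the same values of all the $\delta_j$, and distribute its items so that each clone lies in at most $\Delta$ of them. This takes at most $N+2mh/\Delta=2N$ positions. Pad with zeros to exactly $2N$.

Give each index $i$ an independent uniform colour $\mathrm{col}(i)\in[8m\Delta]$ and an independent uniform sign $\epsilon_i$. For each colour $a$, define
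$$W_a=2\sum_{i:\,\mathrm{col}(i)=a}\epsilon_i\delta_i .$$
Consider a kept item $(i,e)$, with $a=\mathrm{col}(i)$. It meets at most $2m\Delta$ other items, and none of them has index $i$. So it meets an item of its own colour with probability at most $1/4$. Also,
$$Z=\big(W_a(e)-2\epsilon_i\delta_i(e)\big)^2+\sum_{a'\ne a}W_{a'}(e)^2$$
has mean $4\sum_{j\ne i}\delta_j(e)^2\le1/4$, so $\mathbb P(Z\ge1)\le1/4$.

Hence some choice of colours and signs leaves at least $h/2=\Delta N/(4m)$ items that meet no item of their colour and have $Z<1$. These items satisfy $1\le|W_a(e)|\le5$ and $\sum_{a'\ne a}W_{a'}(e)^2\le1$.

The surviving items of one colour form a packing, so there are at most $N/m$ of them. Colours with fewer than $N/(64m^2)$ survivors account for at most $\Delta N/(8m)$ items. Thus at least $\Delta/8=\Lambda+1$ colours have at least $2N/(128m^2)$ survivors. They form an additive code of length $2N$ and amplitude $2kB\le N^{\gamma_0}B$. This contradicts the definition of $\Lambda$ and proves the claim.

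It follows that at least $ks-h\ge ks/2$ items are not quiet. The number of such items with index $i$ is at most $16\sum_{j\ne i}\min(s,\|\delta_j\|_{S_i}^2)$. This is trivial if one of the minima equals $s$, and is Markov's inequality otherwise. Taking expectations,
$$ks/2\le16k^2\,\mathbb E\min(s,\|\delta'\|_S^2).$$
The bound $k\lesssim\Lambda N/s$ gives the lemma. ∎

## B Proof of Theorem 4.4

Fix a round, condition on the past and on the current features, and drop the index $t$. Let $M$ be the matching played, and let $g\sim\rho$ be independent of $M$. Define
$$\delta_g=\mu^g-\mu^*,\qquad I=\mathbb E\min(1,\|\delta_g\|_M^2),\qquad G_g=\mathrm{OPT}(\mu^g)-\mathrm{OPT}(\mu^*),\qquad G=\mathbb E\,G_g .$$

**Lemma B.1.** *For a constant $c_1>0$, $\ \mathbb E\sum_t\big(G_t+c_1I_t/\lambda\big)\le D/\lambda+\lambda T$.*

*Proof.* The potential $-\log\rho_t(f^*)$ is nonnegative and starts at a value at most $D$. Its increment is
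$$\log\sum_g\rho(g)\sqrt{\mathcal L(g)/\mathcal L(f^*)}\,e^{-\lambda G_g}.$$
Given $M$, the mean of the square root is the affinity of the two outcome laws. By Lemma A.1, it is at most $1-c\min(1,\|\delta_g\|_M^2)$, and $|G_g|\le1$. Use $\log x\le x-1$ and $e^{-1}\le e^{-\lambda G_g}\le1-\lambda G_g+\lambda^2$. The expected increment is then at most $-\lambda G+\lambda^2-c_1I$. Summing over $t$ gives the lemma. ∎

**Lemma B.2.** *In every round,*
$$\mathbb E\,C_{\mu^*}(M)-\mathbb E_{f\sim\rho}\mathrm{OPT}(\mu^f)\lesssim L^{5/2}\sqrt{\Lambda NI}+NI+1/T .$$

*Proof.* **Step 1: replacing $\mu^*$ by $\nu$.** Let $\mathrm{err}(M)=|C_\nu(M)-C_{\mu^*}(M)|$, which is at most $\mathbb E_g\sum_{e\in M}|\delta_g(e)|$. The inner sum is at most $N$, and also at most $\sqrt N\|\delta_g\|_M$. It is therefore at most $\sqrt{Nx}+Nx$ with $x=\min(1,\|\delta_g\|_M^2)$. By Jensen's inequality,
$$\mathbb E\,\mathrm{err}(M)\le\sqrt{NI}+NI.\tag{1}$$

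**Step 2: the effect of damping.** Put
$$Y_f=\big(C_\nu(M_f)-\mathrm{OPT}(\mu^f)\big)_+,\qquad X_f=\sum_{e\in M_f}|\delta_f(e)| .$$
Then $Y_f\le X_f+\mathrm{err}(M_f)$ and $\alpha_f\ge1/(2+Y_f)$. Given the draw $f$, the expected value of $C_\nu(M)$ is $\alpha_fC_\nu(M_f)+(1-\alpha_f)\mathrm{OPT}(\nu)$. This is at most $2$ and at most $C_\nu(M_f)$. So, by (1), it suffices to bound $\mathbb E_f\min(2,Y_f)$.

If $X_f\le\mathrm{err}(M_f)$, then
$$\min(2,Y_f)\le\frac{4Y_f}{2+Y_f}\le8\alpha_f\,\mathrm{err}(M_f).$$
These models contribute at most $8\,\mathbb E\,\mathrm{err}(M)$, which (1) bounds. All other models have $Y_f\le2X_f$. Among them, those with $X_f<1/T$ contribute at most $2/T$.

**Step 3: grouping the remaining models.** Let $f$ have $X_f\ge1/T$ and $Y_f\le2X_f$. The games with $|\delta_f(e)|<1/(NT)$ carry at most half of $X_f$. The other games fall into $O(L)$ dyadic ranges. Hence there are powers of two $a\in[1/(2NT),m]$ and $s\in[1,N]$, and a packing $S_f\subset M_f$ of exactly $s$ games, such that
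$$a\le|\delta_f(e)|<2a\ \text{ on }S_f,\qquad X_f\lesssim Lsa .$$
Assign $f$ to one such group $(s,a)$. There are $O(L^2)$ groups. In group $(s,a)$,
$$\min(2,Y_f)\lesssim L\min(1,sa),\qquad\alpha_f\gtrsim\frac1{L(1+sa)}.\tag{2}$$

**Step 4: the information from a group.** Let $\pi_{s,a}$ be the $\rho$-mass of the group. Draw $f,g$ independently from $\rho$ conditioned on the group. Apply Lemma 4.3 to $(S_f,\delta_f/a)$ with $B=2NT$, taking $\gamma=\gamma_0+2$. Since $\min(1,a^2x)\ge\min(1/s,a^2)\min(s,x)$, we get
$$\mathbb E\min(1,\|\delta_g\|_{S_f}^2)\gtrsim\frac{\min(s,s^2a^2)}{\Lambda N}.$$
Because $a\le m$, we have $\min(s,s^2a^2)/(1+sa)\gtrsim\min(1,sa)^2$. The algorithm draws $f$ and plays $M_f\supset S_f$ with probability $\rho(f)\alpha_f$. So (2) gives
$$I\gtrsim\frac1{L\Lambda N}\sum_{s,a}\pi_{s,a}^2\min(1,sa)^2 .$$
By (2) and the Cauchy–Schwarz inequality over the $O(L^2)$ groups, the remaining models contribute
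$$\lesssim L\sum_{s,a}\pi_{s,a}\min(1,sa)\lesssim L^{5/2}\sqrt{\Lambda NI}.\qquad∎$$

The expected regret of a round is the left side of Lemma B.2 plus $G$. If $\lambda\le c/N$ with $c$ small, the AM–GM inequality bounds that left side by $c_1I/\lambda+O(\lambda L^5\Lambda N+1/T)$. Lemma B.1 then gives
$$\mathbb E[R_T]\lesssim D/\lambda+\lambda L^5\Lambda NT+1 .$$
The stated choice of $\lambda$ proves the theorem. ∎

## C Proof of the Lower Bounds

### C.1 From labels to regret

Give each player a label in an integer lattice. A game is *legal* if its two teams have equal label sums, and a matching is legal if all its games are.

**Lemma C.1.** *Let the labels have Euclidean norm at most $B\ge1$. Let $\phi_0,\dots,\phi_k\in[-B,B]^N$ with $k\ge64$, and let $\eta\in(0,1]$. Suppose that legal matchings exist and that each legal $M$ satisfies:*

*(a) $\sum_{j=1}^k\|\phi_j-\phi_0\|_M^2\le26N$;*

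*(b) $C_{\phi_j}(M)\ge\min_{M'\text{ legal}}C_{\phi_j}(M')+\eta N$ for all but at most $8$ indices $j\in[k]$.*

*Then $\mathcal R_m(N,T,D)\gtrsim\eta\sqrt{kKD/\log k}$ whenever $D\ge\log k$ and $T\ge D(kNB)^\gamma$, where $\gamma=\gamma(m)$.*

*Proof.* **Base skills.** Let $\xi$ be a standard Gaussian vector and set
$$\beta_v=\frac12+\frac{\langle\mathrm{label}(v),\xi\rangle}{8B\sqrt N}.$$
By Chebyshev's inequality, $\beta\in[1/4,3/4]^N$ with probability at least $3/4$. There are at most $N^{2m}$ illegal games, and each has a nonzero integer label difference. So with probability at least $3/4$, all of them satisfy $|\beta(e)|\ge\zeta:=1/(32BN^{2m+1})$. Fix $\xi$ with both properties. Legal games have $\beta(e)=0$.

**One block.** Consider $T_0$ rounds with constant skills $\mu^j=\beta+h\phi_j$, where $h=c_0\sqrt{k/(NT_0)}$ and $j$ is uniform in $[k]$. If $T_0$ is at least a large fixed power of $kNB$, then
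$$hkNB^2\le\zeta/4,\qquad kB^2\le T_0/2 .$$
In particular $\mu^j\in[0,1]^N$. A legal matching costs $hC_{\phi_j}(M)\le\zeta/4$, and an illegal one costs at least $3\zeta/4$. So the optimum is legal, and each illegal round has regret at least $\zeta/2$.

Modify the learner so that it plays a fixed legal matching forever once it has played $Q=\lceil hNT_0/\zeta\rceil$ illegal ones. Note that $QkB^2\le T_0$. Let $P_j$ be the law of the modified interaction under $\mu^j$, for $0\le j\le k$. By the chain rule, Lemma A.1 and (a),
$$\frac1k\sum_{j=1}^k\mathrm{KL}(P_0\|P_j)\lesssim\frac{h^2}k\big(NT_0+QkNB^2\big)\lesssim c_0^2 .$$
For small $c_0$, Pinsker's inequality makes the average total variation distance at most $1/4$.

Let $E_j$ be the event that, in at least $T_0/2$ rounds, the matching is legal and $j$ is an exception in (b). At most $16$ of these events occur together. So the average of $P_0(E_j)$ is at most $1/4$, and the average of $P_j(E_j)$ is at most $1/2$.

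Outside $E_j$, the original learner either played $Q$ illegal matchings, or agreed with the modified one and lost at least $\min(\zeta/2,h\eta N)$ in half of the rounds. In both cases its regret is at least $h\eta NT_0/2$. Its expected regret is therefore $\gtrsim\eta\sqrt{kNT_0}$.

**Many blocks.** Use $J=\lfloor D/\log k\rfloor$ blocks of length $T_0=\lfloor T/J\rfloor$, each with an independent uniform index. The feature of a player is the pair (block, player), so the class has $k^J\le e^D$ members. Earlier blocks are independent of the current index, and the bounds add up. ∎

**Parties.** A *party* is a set of $s$ players with prescribed signs, half of them positive. In coordinates private to the party, take unit vectors $V_1,\dots,V_{s-1}$ and $V_s=-\sum_{b<s}V_b$. Give member $b$ the label $V_b$ times its sign. The only linear relation among the $V_b$ is that their sum vanishes. So a legal game contains either no member or all of them, on the prescribed sides up to exchanging the teams.

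A party of $2m$ players on which every $\phi_j$ vanishes plays alone, at no cost, in every legal matching. We use such parties to pad the population.

### C.2 Proof of Theorem 5.1

Index the code by $\mathbb Z_k$. Call the elements of $[2m_0]$ *seats*, with $\sigma_a=1$ for $a\le m_0$ and $\sigma_a=-1$ otherwise. For a tuple $\tau\in[n]^{2m_0}$, write $w(\tau)=\sum_a\sigma_aw(\tau_a)$, where $w(\tau_a)$ is the entry of $w$ at position $\tau_a$.

For each $i$, form a set $\mathcal T_i$ of $n$ tuples. Each game of $S_i$ gives $2m_0$ *active* tuples, obtained by rotating both teams cyclically and by exchanging them. Each position $v$ not covered by $S_i$ gives the tuple $(v,\dots,v)$. In $\mathcal T_i$, every position occupies every seat exactly once.

By Bertrand's postulate, choose a prime $P$ with $N/(4mkn)\le P\le N/(2mkn)$. Then $P\ge kn$, so the pairs $(i,\tau)$ with $\tau\in\mathcal T_i$ can be given distinct numbers $c_{i,\tau}\in\mathbb Z_P$.

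**Players.** A *slot* is a triple $z=(v,a,g)\in[n]\times[2m_0]\times\mathbb Z_P$, with its own unit vector $E_z$. In further coordinates, let $U_1,\dots,U_{2m_0}$ be vectors built like the $V_b$, whose only relation is that their sum vanishes.

- For each slot $z=(v,a,g)$ and each *copy* $y\in[k]$, there is a *core* player with label $\sigma_a(E_z+yU_a)$.
- For each $(i,\tau)$ and each $g\in\mathbb Z_P$, there is a party of $2(m-m_0)$ players. Its slots are $z_a=(\tau_a,a,g+ac_{i,\tau})$ for $a\in[2m_0]$. One positive member, the *captain*, has $-\sum_aE_{z_a}$ added to its label.

This makes $2mknP\in[N/2,N]$ players, and we pad to $N$. Two distinct parties share at most one slot, because two common slots determine $c_{i,\tau}$ and $g$.

**Legal matchings.** Ignore the padding. Since $m>4m_0/3$, a game contains at most three parties. Suppose a legal game contains two or three. Then it has at most $2m_0-2$ core players, so two seats have no core player. In each of these seats, the slot vectors of the parties must cancel with signs. This is impossible for three parties by parity, and for two parties because they would share two slots.

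There are as many parties as games, so each game of a legal matching has exactly one party. Orient the game so that the captain is positive. The $E$-coordinates force the $2m_0$ core players to occupy the slots $z_a$, on the sides $\sigma_a$. The $U$-coordinates force them to have a common copy $y$. Conversely, every such game is legal.

**Perturbations.** Let $\phi_0$ equal $w_i(\tau)$ on the captain of each party $(i,\tau,g)$, and zero elsewhere. Let $\phi_j$ differ from $\phi_0$ only on core players, where it equals $-w_{y+j}(v)$ on the player with position $v$ and copy $y$. The game of party $(i,\tau,g)$ in copy $y$ then has
$$\phi_j(e)=w_i(\tau)-w_{y+j}(\tau).$$
Since $\sum_{i'}w_{i'}(\tau)^2\le26$, condition (a) holds.

For a given $j$, send each party $(i,\tau,g)$ to the copy $y=i-j$. This uses every core player exactly once and has cost zero.

Now take any legal matching. A game with an active tuple has $|\phi_j(e)|<1/2$ only if $y+j=i$ or $|w_{y+j}(\tau)|>1/2$. This happens for at most four values of $j$. Hence, for all but eight values of $j$, at least half of the active games cost at least $1/2$. There are at least $knP/(64m_0)\gtrsim N$ active games, so (b) holds with a constant $\eta$.

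Labels and perturbations are bounded by a polynomial in $NB$, and $k\le N$. Lemma C.1 proves the theorem. ∎

### C.3 Proof of Theorem 5.2

**A set system.** Let $p\ge8$ be a power of $2$, and let $q\in[p,3p)$ be a power of $3$. Let $Z_1,\dots,Z_k$ be all the subsets of $[p^3]$ of size $pq-1$. Index the coordinates of $\mathbb Z^r$ by the subsets $I\subset[p^3]$ of size at most $q$, including $\emptyset$.

Let $a_i$ be the indicator vector of the sets $I\subset Z_i$. Let $u_i$ and $v_i$ be the indicator vectors of those of size $p-1$ and $q-1$, respectively. With $t=|Z_i\cap Z_j|$, Lucas's theorem gives
$$\langle u_j,a_i\rangle=\tbinom t{p-1}\equiv\mathbf 1[p\mid t+1]\pmod2,\qquad\langle v_j,a_i\rangle=\tbinom t{q-1}\equiv\mathbf 1[q\mid t+1]\pmod3 .$$
Both residues equal $1$ if $i=j$. If $i\ne j$, then $1\le t+1<pq$, so at least one of them vanishes.

Define
$$w_j(X,Y)=\mathbf 1[\langle u_j,X\rangle\equiv1\bmod2]\cdot\mathbf 1[\langle v_j,Y\rangle\equiv1\bmod3].$$
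A *rectangle of type $i$* is a game $\{(X,Y),(X',Y')\}$ versus $\{(X,Y'),(X',Y)\}$ in which $X'-X$ and $Y'-Y$ are nonzero integer multiples of $a_i$. On a rectangle, the gap of a product $\chi(X)\psi(Y)$ is $(\chi(X')-\chi(X))(\psi(Y')-\psi(Y))$. So on a rectangle of type $i$,
$$w_j(e)=0\ \text{ for }j\ne i,\qquad|w_i(e)|\le1.\tag{3}$$
The *$j$-tiles* are the rectangles with $X'=X+a_j$, $Y'=Y+a_j$, $\langle u_j,X\rangle$ even and $\langle v_j,Y\rangle\equiv0\bmod3$. They have $w_j(e)=1$, and they partition the pairs $(X,Y)$ with $\langle v_j,Y\rangle\not\equiv2\bmod3$.

We have $\log r\lesssim p\log p$ and $\log k\asymp p^2\log p$. Choose the largest $p$ with $(2000mrk)^{4r}\le N$. Then $k\le N$ and $\log\log N\lesssim p\log p$, so
$$\log k\gtrsim(\log\log N)^2/\log\log\log N .$$
It thus suffices to prove $\mathcal R_m(N,T,D)\gtrsim\sqrt{kKD/\log k}$.

**The case $m\ge3$.** Regard $(X,Y)$ as an element of $\mathbb Z_2^r\times\mathbb Z_3^r$. The vectors $w_j$ and the $j$-tiles form an additive code of order $2$, length $6^r$, dimension $k$ and amplitude $1$, with $6^r/6$ games in each packing. Since $2<3m/4$, Theorem 5.1 applies.

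**The case $m=2$: players.** There is no room for captains, so we enforce the rectangles by bilinear equations. Let $\mathcal B\subset\mathbb Z^r$ be a box whose side lengths are powers of two, each at least $1000rk$, chosen so that $n=|\mathcal B|^2\in(N/8,N/2]$.

The *core* players are the pairs $(X,Y)\in\mathcal B^2$. The label of $(X,Y)$ is twice the list consisting of a unit vector indexed by $X$, a unit vector indexed by $Y$ in separate coordinates, and the values of the bilinear forms
$$X_IY_J-X_JY_I\quad(\text{all }I,J),\qquad X_IY_J-X_\emptyset Y_{I\cup J}\quad(|I\cup J|\le q),$$
$$X_\emptyset\Big(\sum_{l}Y_{\{l\}}-(pq-1)Y_\emptyset\Big).$$
Set $\phi_0(X,Y)=X_\emptyset Y_\emptyset$ and $\phi_j=\phi_0-w_j$ on core players.

Let $b$ be the number of *boundary* players, meaning core players with a coordinate at an end of its range. Then $b\le n/(250k)$. For each boundary player, add four *auxiliary* players:

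- two *halves*, with half of its label and half of its value of $\phi_0$;
- two *blanks*, with label zero and $\phi_0=0$.

On auxiliary players, set $\phi_j=\phi_0$. Pad to $N$ players. All labels and perturbations are polynomially bounded in $N$.

**Legal core games are exactly the typed rectangles.** All the forms vanish at $(a_i,a_i)$, so rectangles of type $i$ are legal. Conversely, take a legal game of four core players. The unit vectors force it to be $\{(X,Y),(X',Y')\}$ versus $\{(X,Y'),(X',Y)\}$, with $x=X'-X\ne0$ and $y=Y'-Y\ne0$. All the forms must then vanish at $(x,y)$.

The first family makes $x$ and $y$ parallel. The second then gives $x_Ix_J=x_\emptyset x_{I\cup J}$. Taking $I=J$ shows that $x_\emptyset\ne0$ and that $x/x_\emptyset$ has entries in $\{0,1\}$. These entries are the products of the singleton entries. By the last form, exactly $pq-1$ singleton entries equal $1$. Hence $x=x_\emptyset a_i$ and $y=y_\emptyset a_i$ for some $i$.

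By (3), such a game costs $|x_\emptyset y_\emptyset|\ge1$ under $\phi_j$ for every $j\ne i$.

**Condition (a).** By (3), each core game contributes at most $1$ to the sum. At most $4b$ games contain an auxiliary player, and each contributes at most $4k$. The total is at most $n/4+16bk\le N$.

**Condition (b).** Fix $j$. We first build a cheap legal matching.

1. Cover the pairs with $\langle v_j,Y\rangle\not\equiv2\bmod3$ by the $j$-tiles. Each costs $|1-1|=0$.
2. Choose $i$ with $Z_i\cap Z_j=\emptyset$, so that $\langle v_j,a_i\rangle=0$. Cover the remaining pairs by the rectangles with $X'=X+a_i$, $Y'=Y+a_i$ and $X_\emptyset,Y_\emptyset$ even. Each costs $1$. Since $v_j$ has an entry equal to $1$, at most half of the core players are of this kind.
3. Keep the rectangles that lie inside $\mathcal B^2$. Every core player left over is a boundary player. It joins a blank and plays against its two halves, at cost at most $1$.
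4. For every other boundary player, each of its halves joins a blank and the two teams play each other, at cost zero.
5. The unused blanks are as many as the leftover core players, hence a multiple of four. They play among themselves, at cost zero.

This legal matching costs at most $n/8+b$ under $\phi_j$.

On the other hand, any legal matching has at least $n/4-3b$ core games, and at most eight types occur in more than $n/32$ of them. For every other $j$, its cost under $\phi_j$ exceeds the legal minimum by at least
$$\frac n4-3b-\frac n{32}-\frac n8-b\ \ge\ \frac n{16}\ \ge\ \frac N{128}.$$
So (b) holds with $\eta=1/128$, and Lemma C.1 completes the proof. ∎
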